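# A lower bound for occur-check free programs: cyclic terms speed up on-line symbolic computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Much work has gone into conditions under which Prolog's omission of the occur-check is harmless, such as Drabent's weak occur-check freeness. We ask whether anything is lost by using only programs that satisfy them. We present an on-line problem that a four-clause Prolog program solves in linear time by building cyclic terms. Every weakly occur-check free program for it needs time $\Omega(N(\log N)^{1/4}/\log\log N)$. So does every program run with the occur-check, even if the check costs nothing. The programs considered treat input constants as indivisible and use no arrays, hashing or coroutining. The bound needs no complexity assumption. It is proved for pointer machines whose memory is acyclic whenever input is read, with sharing, destructive assignment and arbitrary tests allowed.

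## 1 Introduction

The usual reason given for omitting the occur-check is that the check is expensive. The usual remedy is to prove that a given program does not need it. Sufficient conditions have been obtained from modes [AP94, CP94], from abstract interpretation [Pla84, Søn86] and from attribute grammars [DFT91]. Drabent [Dra22] recently weakened the property to be proved, introducing *weakly occur-check free* programs.

Behind this work is the hope that logical soundness need not cost any efficiency, provided programs are suitably written and the conditions are strong enough. Is this so? Can whatever Prolog does without the occur-check be done equally fast by some program for which the omission is harmless?

We show that it cannot. Section 3 presents an on-line problem that is solved in time $O(N)$ with the help of cyclic terms. Section 4 proves that without them it requires time
$$\Omega\!\left(N\,\frac{(\log N)^{1/4}}{\log\log N}\right).$$
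The bound concerns total running time and every way of representing the data. It applies to all weakly occur-check free programs, so no improvement of the sufficient conditions can remove it. It also holds when the occur-check is free, so no improvement in implementing the check can remove it. Thus the restriction to finite terms has a cost of its own, apart from the cost of enforcing it.

As in Pippenger's comparison of pure and impure Lisp [Pip97], computation is on-line, input constants are indivisible, and memory is accessed through pointers. Input terms may contain repeated variables, and coroutining is excluded. Pippenger's slow programs lack assignment. Ours may use it freely and lack only cycles, while the fast program never overwrites a binding. To our knowledge, this is the first lower bound showing that acyclicity alone slows down a computation.

Section 2 contains preliminaries. Section 5 discusses related work and the scope of the result. Two proofs are deferred to the appendices.

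## 2 Preliminaries

Basic notions of logic programming are as in [Apt97]. A term is *linear* if no variable is repeated in it. A *rational term* is the possibly infinite unfolding of a finite term graph.

Following [Dra22], an equation set is *WNSTO* if some run of the Martelli–Montanari algorithm on it does not fail by the occur-check. A program with a query is *weakly occur-check free* if all the unification problems that arise in its execution are WNSTO. We regard `read(X)` as unifying `X` with the term read. Programs that are occur-check free in the classical sense [AP94] are weakly occur-check free.

A WNSTO equation set is either unifiable or has no solution even among infinite terms [Dra22, Section 4.2]. So a weakly occur-check free program can create a cyclic term only during a unification that does not succeed.

Logarithms are binary. For functions on a finite set we use the $L^2$ norm of the uniform distribution. The lower bound for machines uses one external result.

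**Lemma 1.** On every sufficiently large finite set there are permutations $\xi_\sigma$, $\sigma\in\{0,1\}^6$, such that $\bigl\|\frac1{64}\sum_\sigma f\circ\xi_\sigma\bigr\|\le\frac14\|f\|$ for every function $f$ of mean zero.

This follows from Friedman's theorem [Fri08]. For fixed even $d\ge4$ and $\eta>0$, form a graph from $d/2$ independent random permutations and their inverses. With probability tending to 1, all its eigenvalues but the largest have absolute value at most $2\sqrt{d-1}+\eta$. Take $d=64$ and note that $2\sqrt{63}<16$.

## 3 An on-line problem

### 3.1 The problem and a linear time program

Data terms are built from variables, constants and the list constructor $[\cdot|\cdot]$.

**Definition 2.** In the **editing problem** a rational term, the *state*, is modified by a sequence of commands. The initial state is $[\,]$. Each command is a finite term with fresh variables, of one of three kinds.

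- $\mathit{match}(s,t)$, with $s$ linear. The state must be $s\gamma$ for a substitution $\gamma$ for the variables of $s$. The new state is $t\gamma$.
- $\mathit{tie}$. The state must be $[X,u|w]$, where $X$ is a variable and $u$ is not. The variable $X$ is bound to $u$, in which it may occur. The new state is $w$ under this binding.
- $\mathit{print}$. The state must be $[a|w]$, where $a$ is a constant. The new state is $w$, and $a$ has to be written between reading this command and reading the next one.

An input is *legal* if all these requirements on the state hold. Its *size* is the number of symbol occurrences in it.

**Example 3.** The commands $\mathit{match}(\_,[X,[a|X],X])$ and $\mathit{tie}$ produce the state $[[a,a,\ldots]]$. From then on, each repetition of $\mathit{match}([[A|T]|W],[A,T|W])$ and $\mathit{print}$ writes $a$.

The problem is solved by the program EDIT with the query `loop([])`.

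```prolog
loop(S) :- read(C), do(C,S,T), loop(T).

do(match(S,T), S, T).
do(tie, [X,X|W], W).
do(print, [A|W], W) :- write(A).
```

**Proposition 4.** Executed without the occur-check, EDIT processes every legal input of size $N$ in time $O(N)$.

**Proof.** Exactly one clause for `do` applies to each command. For $\mathit{match}(s,t)$, unification traverses $s$ and binds each of its variables to a subterm of the state. The other two commands make a bounded number of bindings.

As usual, terms are dereferenced before binding, and the younger of two variables is bound to the older. A variable of the state is then bound only by $\mathit{tie}$, and only to a non-variable term. So reference chains have bounded length, and each command takes time proportional to its size. □

### 3.2 Acyclic machines

We prove the lower bound in a model that is more generous than Prolog.

**Definition 5.** A **machine** has a fixed number of registers and a memory consisting of nodes. Each node has two fields. A register or a field is empty or points to a node. A nonempty field is an *edge*. At unit cost the machine can

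- create a node with empty fields and place it in a register,
- copy or empty a register,
- load a register from, or store a register in, a field of a node held in a register,
- write the constant that marks a node held in a register.

It can also *read* the next command, at a cost equal to the size of the command. This builds the command from new nodes and places its root in a register. There is one node for each distinct variable and one for each occurrence of any other symbol. Only reading creates nodes marked with constants.

The next instruction is an arbitrary function of the commands read so far and the number of instructions executed. The machine is **acyclic** if, whenever it is about to read, the part of the memory reachable from the registers has no directed cycle.

The function that chooses the instructions knows the whole memory. So all tests, the occur-check among them, are free.

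**Theorem 6.** Every acyclic machine that solves the editing problem has worst-case cost $\Omega(N(\log N)^{1/4}/\log\log N)$ on legal inputs of size at most $N$.

By a *pointer program* we mean a Prolog program, run under the Prolog selection rule, that uses only definite clauses, reading, writing of constants, the cut, negation as failure, and tests such as `var/1` and `==/2`. Its time is that of the usual implementation, including the work done by unification. EDIT is a pointer program.

**Corollary 7.** Let a pointer program solve the editing problem. Assume that

1. it is weakly occur-check free on every legal input, or
2. it is executed with the occur-check, the time of the check not being counted.

Then its worst-case time on legal inputs of size at most $N$ is $\Omega(N(\log N)^{1/4}/\log\log N)$.

**Proof.** Arities are bounded, so the usual implementation is a machine, up to a constant factor in time. An unbound variable is a node with empty fields. Binding it and resetting it are stores. The finitely many constants of the program do not matter, because the inputs used in Section 4 print only constants that can be chosen outside the program.

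Continuations, choice points and trail entries point to terms and to earlier records of these kinds, and no term points to them. Hence a cycle in the memory lies within a term. Under either assumption, no successful unification creates such a cycle. The bindings of a failed unification are undone before the next read. So the machine is acyclic. □

## 4 The lower bound

An obvious way to avoid a cyclic term is to unroll it. One keeps $L$ copies, and the bindings that would close a cycle lead from each copy to the next. Building the term costs $L$ times more. A traversal that runs off the last copy has to find its place in the first one, at a cost of about $\log N$.

The memory of an arbitrary machine need not resemble an unrolled term. To deal with this, our inputs combine one large random permutation with smaller ones that are replaced often. A traversal passes through all of them repeatedly. The small permutations force a short path in the memory to contain edges that identify the intermediate points of the traversal (Section 4.5). By acyclicity, many of these edges lie in one small interval of a topological order. That interval then reveals more about the large permutation than it can store (Section 4.6).

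Let $n=2^\lambda$, where $\lambda$ is a sufficiently large integer. Asymptotic notation refers to $\lambda\to\infty$. Put
$$k=\lfloor(\lambda/36)^{1/4}\rfloor,\qquad h=k^2,\qquad r=3k^2,\qquad D=9k^4,$$
$$b=\lceil\log\lambda\rceil,\qquad \beta=2^b,\qquad g=rb,\qquad \ell=3g,\qquad \theta=\beta^{-2h}.$$
We will often use that
$$\beta\ge36k^4,\qquad 2^g=\beta^{3h},\qquad 2^D\le n^{1/4},\qquad 2^{k\ell}=n^{o(1)}.$$

### 4.1 Walks

Let $V_0=\{0,1\}^{\lambda-\ell}$. For the *levels* $i=1,\ldots,r+1$, let $V_i=V_{i-1}\times\{0,1\}^{d_i}$, where
$$d_1=g+b,\qquad d_2=\cdots=d_r=b,\qquad d_{r+1}=g.$$
The numbers $d_i$ sum to $\ell$. Writing $m_i=|V_i|$, we have
$$m_0=n^{1-o(1)},\qquad m_i=m_0\,2^g\beta^i\quad(1\le i\le r),\qquad m_{r+1}=2^gm_r=n.$$
For $u\in V_{r+1}$, let $\bar u\in V_0$ be $u$ without its last $\ell$ bits. Fix permutations $\xi_\sigma$ of $V_0$ as in Lemma 1.

Assume that a permutation $\pi_i$ of $V_i$ is given for each level. A **tour** from $y\in V_0$ is specified by strings $\sigma_i\in\{0,1\}^{d_i}$ and $\sigma\in\{0,1\}^6$. It computes
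$$u_0=y,\qquad v_i=u_{i-1}\sigma_i,\qquad u_i=\pi_i(v_i)\qquad(i=1,\ldots,r+1),$$
and ends at $\xi_\sigma(\overline{u_{r+1}})$. We say that the tour *uses* $v_i$ at level $i$. Each $v_i$ determines $y$, which we call its *origin*. A **walk** is a sequence of tours, each starting where the previous one ended.

A *random walk* starts at a uniformly chosen $y_0\in V_0$ and makes $k$ tours, with all bits chosen independently and uniformly. Its $j$-th tour leads from $y_{j-1}$ to $y_j$ and uses an element $v^i_j$ at level $i$.

**Lemma 8.** For any permutations $\pi_1,\ldots,\pi_{r+1}$ the following hold.

1. Each $y_j$ and each $v^i_j$ is uniformly distributed.
2. Let $v,v'\in V_i$, possibly equal. Given $v^i_j=v$, the probability that a tour other than the $j$-th uses $v'$ at level $i$ is at most $\theta$.
3. Let $Y\subseteq V_{r+1}$ and $|Y|\le n/4$. The probability that $b$ given consecutive tours all use elements of $Y$ is at most $1/\beta$.

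**Proof.** A random tour from $y$ uses each of the $m_i/m_0\ge2^g$ elements of $V_i$ with origin $y$ with the same probability. Part 1 follows by induction on $j$.

It also follows that $\Pr[v^i_{j'}=v'\mid v^i_j=v]\le2^{-g}$ for $j'>j$. Both variables are uniform, so this probability equals $\Pr[v^i_j=v\mid v^i_{j'}=v']$. Hence the bound holds for all $j'\ne j$. As $k2^{-g}\le\theta$, part 2 follows.

The elements $v^{r+1}_j$ form a stationary Markov chain. Its transition operator $Q$ acts on a function in three steps. It averages over the elements with the same origin, applies the operator of Lemma 1, and composes with $v\mapsto\overline{\pi_{r+1}(v)}$. Each step preserves the mean, and the first and last do not increase the norm. Thus $\|Q-J\|\le1/4$, where $J$ replaces a function by its mean.

Let $\Pi$ be multiplication by the indicator $1_Y$. Then $\|\Pi Q\Pi\|\le|Y|/n+1/4\le1/2$. The probability in part 3 is $\langle1_Y,(\Pi Q\Pi)^{b-1}1_Y\rangle\le2^{-b}$. □

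### 4.2 Hard inputs

A *tree of depth $d$* is a complete binary tree built with $[\cdot|\cdot]$, with leaves indexed by $\{0,1\}^d$. Choose distinct constants $a_y$, $y\in V_0$, called *labels*. Walks will be represented by the following terms.

- $\mathit{Slots}(y)$ is a tree of depth $\ell$ whose leaves are distinct variables $X_{y,\varphi}$.
- $T_{r+1}(u)$, for $u\in V_{r+1}$, is a tree of depth 6 whose leaf $\sigma$ is $\mathit{Slots}(\xi_\sigma(\bar u))$.
- $T_{i-1}(u)$, for $u\in V_{i-1}$, is a tree of depth $d_i$ whose leaf $\sigma$ is $T_i(\pi_i(u\sigma))$.
- $G(y)$ is $[a_y|T_0(y)]$.
- $\mathit{Index}$ is a tree of depth $\lambda-\ell$ whose leaf $y$ is $G(y)$.

Between the operations below, the state is a list. Its head is $\mathit{Index}$. It also contains the lists $L_i=[T_i(u):u\in V_i]$ for all levels $i$, the list of labels, and the list of the still unbound $X_{y,\varphi}$, ordered first by $\varphi$. Components not yet built are $[\,]$.

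The **set-up** consists of two $\mathit{match}$ commands of size $O(n)$. The first introduces the labels, the variables $X_{y,\varphi}$ and the terms $\mathit{Slots}(y)$. The second matches these terms against variables and builds $L_{r+1}$. Each label occurs only once in the whole input, so we identify it with its node.

An **update of level $i\ge2$** chooses a new uniformly random $\pi_i$ and rebuilds $L_{i-1}$. It is one $\mathit{match}$ command of size $O(m_i)$. The pattern has a list of $m_i$ distinct variables in the place of $L_i$. The result keeps this list and arranges its variables, according to $\pi_i$, as the leaves of the new trees.

An **update of level 1** similarly chooses a new $\pi_1$ and builds the terms $G(y)$ and $\mathit{Index}$. It also takes the next unused $\varphi$, puts the pairs $X_{y,\varphi},G(y)$ at the front of the state, and issues $m_0$ $\mathit{tie}$ commands. Its size is $O(m_1)$. Afterwards $X_{y,\varphi}=G(y)$ for every $y$.

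A **traversal** duplicates the head of the state and moves down the copy by left and right *steps*, which are the commands
$$\mathit{match}([[X|\_]|W],[X|W])\qquad\text{and}\qquad\mathit{match}([[\_|X]|W],[X|W]).$$
First, $\lambda-\ell$ random steps lead to $G(y)$ for a uniformly random $y$. From $G(y)$, a random tour is performed by one right step, $\ell+6$ random steps, and the $\ell$ steps spelled by the current $\varphi$. This leads to $G(y')$, where $y'$ is the end of the tour.

A *block* consists of $k$ such tours, followed by $\mathit{match}([[A|X]|W],[A,[A|X]|W])$ and $\mathit{print}$. So it writes the label of the end of its walk. The traversal performs $\lambda$ blocks and then discards the head of the state. Its size is $O(\lambda k\ell)$.

These operations are scheduled as follows.

- A *period of level 1* is an update of level 1 followed by $\lceil rm_1/(\lambda k\ell)\rceil$ traversals.
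- A *period of level $i$*, for $2\le i\le r$, is an update of level $i$ followed by $\beta$ periods of level $i-1$.
- A **hard input** is the set-up, an update of level $r+1$, and $\lceil2^g/r\rceil$ periods of level $r$.

All random choices are independent. There are at most $2^{2g}\le2^\ell$ updates of level 1, so the variables suffice and the input is legal.

If $z_i$ is the size of a period of level $i$, then $z_1/m_1=O(r)$ and $z_i/m_i\le z_{i-1}/m_{i-1}+O(1)$. Hence $z_r=O(rm_r)$, and a hard input has size $\Theta(n)$. It contains
$$\text{at least }\frac{n}{rm_i}\text{ periods of level }i\ \ (1\le i\le r),\qquad\text{and at least }\frac n{k\ell}\text{ blocks.}\tag{1}$$

Put $\delta=1/4000$ and $\varepsilon=\delta/50$. Since $k/b=\Theta(\lambda^{1/4}/\log\lambda)$, Theorem 6 follows from the next statement.

**Proposition 9.** For sufficiently large $n$, a machine that is correct and acyclic on the hard inputs has expected cost greater than $\varepsilon nk/b$ on a random hard input.

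The rest of Section 4 proves this proposition.

### 4.3 Hints

A sparse relation that contains the end points of many walks carries information about the permutations.

**Definition 10.** A **hint** is a set $S\subseteq V_0\times V_0$ with $|S|\le n^{4/3}$. It **exposes level $i$** if there is a set $Z\subseteq V_i$, with $|Z|\ge m_i/160$, such that for each $v\in Z$ some walk of at most $k$ tours

- has its pair of start and end points in $S$, and
- uses $v$ exactly once at level $i$, and uses no other element of $Z$.

**Lemma 11.** Fix all the permutations except $\pi_i$, and fix a family of at most $n^{m_i/320}$ hints. For a uniformly random $\pi_i$, the probability that some hint of the family exposes level $i$ is $o(1)$, uniformly in $i$ and in the fixed data.

The proof is in Appendix A. We apply the lemma to two families. Number the nodes in the order of creation. An *edge set* is a set of triples (node, field, node), with node numbers at most $n^2$ and at most one triple for each field. There are at most $n^{5t}$ edge sets with at most $t$ elements.

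**The family $\mathcal A_i(M)$**, for a memory $M$ containing the labels. Choose an edge set $F$ with $|F|\le\delta m_i$. For each $y\in V_0$, choose a set $R(y)$ of at most $2\lambda^2$ node numbers, each at most $n^2$. Let $M[F]$ be $M$ with the fields mentioned in $F$ set as $F$ prescribes, nodes being added if necessary. The hint consists of the pairs $(y,y')$ such that $M[F]$ has a path of at most $D$ edges from $R(y)$ to $a_{y'}$.

There are at most $m_0\cdot2\lambda^2\cdot2^{D+1}\le n^{4/3}$ such pairs. As $\lambda^2m_0=o(m_i)$, the family has at most $n^{6\delta m_i}$ members.

**The family $\mathcal B$.** Choose an edge set $W$ with $|W|\le\delta n$. Choose a relation $O$, read "owns", between edges (on node numbers at most $n^2$) and elements of $V_0$. It may have at most $\delta n$ pairs, and each edge may own at most $\theta^{-2}$ elements. The hint $S(W,O)$ consists of the pairs $(y,y')$ such that $W$ contains a nonempty path of at most $D$ edges whose first edge owns one of $y,y'$ and whose last edge owns the other.

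There are at most $2\cdot\delta n\cdot2^D\theta^{-2}\le n^{4/3}$ such pairs. The family has at most $n^{5\delta n}\cdot n^{6\delta n}$ members.

Since $11\delta<1/320$, Lemma 11 applies to $\mathcal A_i(M)$ at level $i$ and to $\mathcal B$ at level $r+1$. To construct the sets $Z$ of Definition 10 we use sampling.

**Lemma 12.** Let $A$ be an event of probability at least $1/(2\beta)$ in a finite probability space. Let each $\omega\in A$ have a set $I(\omega)$ of at most $h+k$ *items*. Assume that $\Pr[\omega\in A,\ x\in I(\omega)]\le\theta$ for every item $x$. Keep the items independently, each with probability at least $1/\beta$. Then, with probability at least $1/2$, some $\omega\in A$ has all its items kept.

**Proof.** We may assume that no $I(\omega)$ is empty. Let $K=\beta^{h+k}$, and greedily choose outcomes in $A$ with pairwise disjoint item sets. While fewer than $K$ have been chosen, the outcomes sharing an item with them have probability at most
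$$K(h+k)\theta=(h+k)\beta^{k-h}<1/(2\beta).$$
So we can choose $K$ outcomes. Each has all its items kept with probability at least $1/K$, independently of the others. Finally, $1-(1-1/K)^K\ge1/2$. □

### 4.4 A snapshot of the memory

Assume from now on that a machine is correct and acyclic on the hard inputs, and has expected cost at most $\varepsilon nk/b$. The next lemma replaces its computation by a single graph, its memory at the start of a typical traversal.

**Lemma 13.** There exist permutations $\pi_1,\ldots,\pi_{r+1}$, a level $B\in\{2,\ldots,r\}$, a memory $M$, sets $R(y)$ as in the definition of $\mathcal A_B(M)$, and an acyclic edge set $H$, with the following properties.

1. $|H|\le10\varepsilon nk/b$. The edges of $H$ are divided into *old*, *middle* and *recent* ones. Old edges are edges of $M$. There are at most $k^3m_B$ middle edges and at most $k^3m_B/\beta$ recent edges.
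2. With probability at least $9/10$, a random walk $\omega$ is *good*. This means that $H$ has a path $P(\omega)$ from $R(y_0)$ to $a_{y_k}$ with at most $D$ edges, of which at most $h$ are middle.
3. No hint in $\mathcal A_B(M)$ exposes level $B$, and no hint in $\mathcal B$ exposes level $r+1$.

The proof is in Appendix B. We fix these objects, and one path $P(\omega)$ for each good walk. In what follows, probabilities refer to the random walk or to an explicitly described sampling.

### 4.5 Owners

So far only the end points of $P(\omega)$ are related to $\omega$. We now show that the path also identifies most intermediate points of the walk.

A middle edge $x$ is *heavy* for $(j,v)$, where $1\le j\le k$ and $v\in V_B$, if
$$\Pr[\,\omega\text{ is good and }x\in P(\omega)\mid v^B_j=v\,]>\theta .$$
At most $h/\theta$ edges are heavy for a given pair. So there are at most $k^3m_B/\theta$ such triples $(x,j,v)$.

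An edge is *popular* if it is heavy for more than $\theta^{-2}$ pairs. There are at most $k^3\theta m_B=o(m_B)$ popular edges.

An edge **owns** $y\in V_0$ if it is not popular and is heavy for some $(j,v)$ where $v$ has origin $y$. Call this relation $O$. Each edge owns at most $\theta^{-2}$ elements. Since $m_B\le n2^{-g}$,
$$|O|\le k^3\beta^{2h}\cdot n\beta^{-3h}\le\delta n .$$
So $O$ is a relation allowed in the definition of $\mathcal B$.

**Lemma 14.** For each $j\in\{1,\ldots,k\}$, the probability that $\omega$ is good and no edge of $P(\omega)$ owns $y_{j-1}$ is at most $1/10$.

**Proof.** Suppose that this event has probability greater than $1/10$. As $v^B_j$ is uniform, there is a set $U\subseteq V_B$, with $|U|\ge m_B/20$, such that for each $v\in U$ the event has probability at least $1/20$ given $v^B_j=v$.

Fix $v\in U$ and condition on $v^B_j=v$. Remove from the event the walks in which another tour also uses $v$, and call the rest $A_v$. By Lemma 8(2), $A_v$ has probability at least $1/20-\theta\ge1/(2\beta)$.

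Let the items of $\omega\in A_v$ be the non-popular middle edges of $P(\omega)$, together with the elements of $V_B$ used by the other tours. None of these edges is heavy for $(j,v)$, as otherwise it would own $y_{j-1}$. Together with Lemma 8(2), this shows that the assumptions of Lemma 12 hold.

Now perform one sampling for all $v$. Independently keep each middle edge with probability $1/\beta$ and each element of $V_B$ with probability $1/2$. Let $Z$ consist of those $v\in U$ that are not kept and for which some $\omega\in A_v$ has all its items kept.

The element $v$ is not an item of any $\omega\in A_v$, so $\Pr[v\in Z]\ge1/4$. The expected size of $Z$ is thus at least $m_B/80$. Hence $|Z|\ge m_B/160$ with probability at least $1/160$. The expected number of kept edges is at most $k^3m_B/\beta=o(m_B)$. So for some outcome of the sampling, $|Z|\ge m_B/160$ and at most $\delta m_B/2$ edges are kept. Fix this outcome.

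Let $F\subseteq H$ consist of the kept, the popular and the recent edges. There are $o(m_B)$ edges of the last two kinds, so $|F|\le\delta m_B$.

For $v\in Z$, take $\omega\in A_v$ with all items kept. This walk uses $v$ once. The other elements it uses at level $B$ are kept, so they are not in $Z$. The middle and recent edges of $P(\omega)$ belong to $F$. Its old edges belong to $M$, and $F$ does not override them because $F\subseteq H$. So $P(\omega)$ is a path in $M[F]$.

Thus the hint in $\mathcal A_B(M)$ given by $F$ and the sets $R(y)$ exposes level $B$. This contradicts Lemma 13(3). □

### 4.6 Windows

Here we use acyclicity. Sort the edges of $H$ according to a topological order of their source nodes. Cut this sequence into **windows** of $\lfloor\delta n\rfloor$ edges, the last one possibly shorter. If two edges of a path lie in one window, then so do all the edges between them.

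By Lemma 13(1) and $\varepsilon=\delta/50$, the number of windows is at most
$$(1+o(1))\frac{k}{5b}+1\le\frac{k}{4b}.$$

For a window $W$, let $S_W=S(W,O)\in\mathcal B$. Let $Y_W$ be the set of those $v\in V_{r+1}$ for which there are indices $0\le p<j\le q\le k$ with
$$\Pr[\,(y_p,y_q)\in S_W\mid v^{r+1}_j=v\,]\ge1/\beta .$$

**Lemma 15.** $|Y_W|\le n/4$ for every window $W$.

**Proof.** Suppose not. For each $v\in Y_W$, fix suitable $p,j,q$ and condition on $v^{r+1}_j=v$. Let $A_v$ be the event that $(y_p,y_q)\in S_W$ and no other tour uses $v$. Its probability is at least $1/\beta-\theta\ge1/(2\beta)$. Let the items of a walk be the elements of $V_{r+1}$ used by its other tours. By Lemma 8(2), Lemma 12 applies.

Keep each element of $V_{r+1}$ independently with probability $1/2$. Let $Z$ consist of those $v\in Y_W$ that are not kept and for which some $\omega\in A_v$ has all its items kept. As before, $\Pr[v\in Z]\ge1/4$. So $|Z|\ge n/16$ for some outcome.

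For $v\in Z$, consider the part of the corresponding walk from $y_p$ to $y_q$. Its end points form a pair in $S_W$, it uses $v$ once, and it uses no other element of $Z$. So $S_W$ exposes level $r+1$, contrary to Lemma 13(3). □

**Proof of Proposition 9.** Call a walk *exceptional* if, for some window $W$ and some $p<j\le q$, we have $(y_p,y_q)\in S_W$ and $v^{r+1}_j\notin Y_W$. For given $W,p,j,q$ this has probability at most $1/\beta$, by the definition of $Y_W$. So a walk is exceptional with probability at most $k^4/\beta\le1/36$.

Call a walk *confined* if, for some window $W$, it has $b$ consecutive tours that all use elements of $Y_W$. By Lemmas 15 and 8(3), this has probability at most $k^2/\beta\le1/36$.

Consider the indices $p\in\{0,\ldots,k-1\}$ such that $\omega$ is good and no edge of $P(\omega)$ owns $y_p$. By Lemma 14, their expected number is at most $k/10$. So their number exceeds $k/2$ with probability at most $1/5$. Hence, with probability at least $7/10$, the walk is good and $P(\omega)$ contains an owner of $y_p$ for at least $k/2$ indices $p$. Choose such a walk that is neither exceptional nor confined.

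There are at most $k/(4b)$ windows. So for at least $2b$ of these indices, an owner on $P(\omega)$ lies in one and the same window $W$. Let $p$ and $q$ be the least and the greatest of them. Then $q-p\ge2b-1\ge b$.

The part of $P(\omega)$ between the owners of $y_p$ and $y_q$, in whichever order they occur, lies in $W$. Therefore $(y_p,y_q)\in S_W$. The walk is not exceptional, so its tours $p+1,\ldots,q$ all use elements of $Y_W$. Thus the walk is confined, a contradiction. □

This completes the proof of Theorem 6.

## 5 Final remarks

### 5.1 Related work

Work on the occur-check has mainly sought to prove it unnecessary [Pla84, Søn86, DFT91, AP94, CP94, Dra22] or to make it cheaper at run time [Bee88]. Drabent [Dra22] points out the limits of conditions based on the placement of variables and suggests stronger analyses. Corollary 7 concerns the semantic property itself, so it applies to every analysis that establishes this property.

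Colmerauer [Col82] made rational terms a feature of the language. Carro [Car04] compared two interpreters and found the one that uses cyclic terms faster. Such a comparison leaves open whether another program over finite terms could close the gap. For the editing problem, Corollary 7 excludes this among pointer programs.

The closest lower bound is Pippenger's [Pip97]. He showed that on-line symbolic computation in pure Lisp may be slower than in impure Lisp by a factor of $\Theta(\log N)$. Pure Lisp has neither assignment nor cycles. However, his problem, the repeated application of a fixed permutation, needs no cycles: two lists that share their mutable cells solve it in linear time. Lazy evaluation also suffices [BJM97]. So that problem gives no bound for acyclic machines.

Several of our tools are known.

- Pointer machines with unrestricted control are customary in lower bounds, for example in [Cha90].
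- Dividing the past into epochs of geometrically growing size is the chronogram method of Fredman and Saks [FS89].
- Sampling memory cells follows Panigrahy, Talwar and Wieder [PTW10]. Larsen [Lar12] combined it with the chronogram method.
- Lemma 11 is a compression argument for random permutations in the style of [GT00, DTT10].
- Lemma 8(3) is the standard estimate for walks on expanders [AKS87].

The new step is to use the epochs to obtain an ownership relation that is cheap to describe, and then to use that relation to limit what an interval of a topological order can do.

### 5.2 Comments

For acyclic machines, Proposition 9 is optimal up to a constant factor. A machine can keep the labels in a balanced tree and fetch one in $O(\lambda)$ steps at the end of each block. On a hard input this costs $O(n+\lambda n/(k\ell))=O(nk/b)$. Treating all constants in the same way solves the whole editing problem at cost $O(N\log N)$. Both solutions use the unrestricted control of Definition 5. The exact complexity of the whole problem, between Theorem 6 and $O(N\log N)$, remains open.

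Proposition 9 concerns a fixed input distribution, and its threshold for $n$ depends only on the number of registers. By fixing the random choices, it extends to the expected cost of randomized acyclic machines that never err.

Theorem 6 is not specific to Prolog. It applies to any program in the pointer model that keeps its heap acyclic, for instance in order to rely on plain reference counting.

The restrictions of the model matter. An array indexed by node numbers represents a cyclic graph without cyclic pointers. So `arg/3` on terms of unbounded arity is excluded, as is hashed access to a dynamic database. With coroutining, a variable points to the goals suspended on it, and the memory may be cyclic although all terms are finite. Our argument says nothing about such executions. We have also not proved a separation for off-line computation, for ground inputs, or for outputs over a fixed finite alphabet.

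### 5.3 Conclusions

We exhibited an on-line problem that Prolog without the occur-check solves in linear time, and that requires time $\Omega(N(\log N)^{1/4}/\log\log N)$ on acyclic pointer machines with indivisible constants. Hence pointer programs cannot in general be translated into weakly occur-check free ones with constant slowdown. Nor can they be so translated into pointer programs run with sound unification, however the occur-check is implemented.

## A Appendix. Proof of Lemma 11

Let $z=\lceil m_i/160\rceil=n^{1-o(1)}$. The condition on the elements of $Z$ in Definition 10 is inherited by subsets, so it suffices to consider sets with $|Z|=z$.

Fix a hint $S$, such a set $Z$, and the restriction of $\pi_i$ to $V_i\setminus Z$. The restriction of $\pi_i$ to $Z$ is then a uniformly random bijection onto a fixed set.

Consider a walk as in Definition 10 for some $v\in Z$. Record

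- its pair of end points $(y,y')\in S$,
- the number of its tours, and the index of the tour that uses $v$,
- for each tour, the $\ell+6$ bits that specify it and the $\ell$ bits dropped in passing from $u_{r+1}$ to $\overline{u_{r+1}}$.

From this record we can compute $v$ by following the walk forwards from $y$. We can compute $\pi_i(v)$ by following it backwards from $y'$, restoring the dropped bits and inverting the permutations. Both computations need $\pi_i$ only on $V_i\setminus Z$, because no other tour of the walk uses an element of $Z$.

Let $C$ be the set of pairs obtained in this way from all records for which the two computations are defined. It does not depend on the restriction of $\pi_i$ to $Z$, and
$$|C|\le n^{4/3}\,k^2\,2^{k(2\ell+6)}=n^{4/3+o(1)} .$$

If $Z$ witnesses that $S$ exposes level $i$, then all $z$ pairs $(v,\pi_i(v))$, $v\in Z$, belong to $C$. The probability of this is at most
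$$\binom{|C|}{z}\Big/z!\ \le\ \left(\frac{e^2|C|}{z^2}\right)^{z}\ \le\ n^{-(2/3-o(1))z}.$$

There are $\binom{m_i}{z}\le(160e)^z$ choices of $Z$ and at most $n^{z/2}$ choices of $S$. So the total probability is at most $n^{-(1/6-o(1))z}=o(1)$. □

## B Appendix. Proof of Lemma 13

Charge to each command the cost of reading it and of all instructions up to the next read. Choose a random hard input, a uniformly random traversal in it, and a uniformly random block of this traversal. The periods containing the traversal, and the permutations in force during it, are called *current*.

The block is uniform among all blocks, and each current period is uniform among the periods of its level. By (1), the expected costs are at most
$$\begin{array}{ll}
\varepsilon k^2\ell/b=\varepsilon D&\text{for the block,}\\
\varepsilon\lambda D\le\varepsilon\lambda^2&\text{for the traversal,}\\
\varepsilon krm_i/b\le\varepsilon k^3m_i&\text{for the current period of level }i.
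\end{array}$$

**The path.** Let $H$ be the set of edges reachable from the registers just before the first command of the traversal is read. It is acyclic. Call the nodes that exist at this moment *initial*. The commands of the traversal that precede the block form its *history*. Let $R$ be the set of initial nodes held in a register at some time between the start of the traversal and the start of the block.

Consider an initial node that is not in a register at the start of the traversal but enters one later. Its first entry is by a load from some field. This field was not set by a store during the traversal, since the node would then have been in a register earlier. Nor was it set by a read during the traversal, since a read creates edges only to new nodes. So it is an unchanged field of an initial node that entered a register earlier. By induction, it is an edge of $H$.

The label written by the block is an initial node, and it is in a register during the block. Trace first entries backwards from it until a node of $R$ is met. This gives a path $P$ in $H$ from $R$ to the label. Its edges correspond to distinct loads in the block, so its expected length is at most $\varepsilon D$.

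**The level $B$.** For $2\le i\le r$, say that an edge of $H$ belongs to *epoch $i$* if it was last written during the current period of level $i$, but before the current period of level $i-1$. The epochs are disjoint. So there is a fixed $B$ for which the expected number of edges of $P$ in epoch $B$ is at most
$$\frac{\varepsilon D}{r-1}=\frac{9\varepsilon k^4}{3k^2-1}\le4\varepsilon h .$$

Let $M$ be the memory just before the current period of level $B$. The middle edges are those of epoch $B$. The recent edges are those written later, that is, during the current period of level $B-1$. The remaining edges of $H$ are old. They have not been written since the memory was $M$.

**Property 1.** By Markov's inequality, the total cost exceeds $10\varepsilon nk/b$ with probability at most $1/10$. For each $i\in\{B-1,B\}$, the cost of the current period of level $i$ exceeds $k^3m_i$ with probability at most $\varepsilon$.

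The number of nodes created and the number of fields written are each bounded by the cost, and $m_{B-1}=m_B/\beta$. So, except with probability $1/10+2\varepsilon$, property 1 holds and all node numbers are at most $n^2$.

**Property 3.** Fix the position of the traversal, and condition on all random choices in the input except the current $\pi_B$. The memory $M$ is then fixed, since it precedes the update that supplies $\pi_B$. By Lemma 11, some hint in $\mathcal A_B(M)$ exposes level $B$ with probability $o(1)$.

The family $\mathcal B$ does not depend on the input, so the same argument applies to it and $\pi_{r+1}$. Hence property 3 fails with probability $o(1)$.

**Property 2.** Call the block *bad* if its history costs more than $\lambda^2$, or $P$ has more than $D$ edges, or $P$ has more than $h$ middle edges. This has probability at most $\varepsilon+\varepsilon+4\varepsilon=6\varepsilon$.

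A *situation* consists of the positions of the traversal and the block, together with all commands before the traversal. It determines $H$, the division of its edges, $M$ and the current permutations. The situations in which the block is bad with conditional probability greater than $1/10$ have total probability at most $60\varepsilon$.

Since $1/10+62\varepsilon+o(1)<1$, we can fix a situation in which properties 1 and 3 hold, the initial nodes have numbers at most $n^2$, and the block is bad with probability at most $1/10$.

In this situation the starting point of the block is uniform on $V_0$, because the traversal starts at a uniform point and random tours preserve uniformity. The random bits of the block are independent of its history. For each $y\in V_0$, fix a history leading to $y$ that minimizes the conditional probability of a bad block. Let $R(y)$ be its set $R$ if this history costs at most $\lambda^2$, and let $R(y)$ be empty otherwise. The number of registers is fixed, so $|R(y)|\le2\lambda^2$.

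Finally, given a random walk, run the machine on the history fixed for $y_0$, followed by the block that performs this walk. By the choice of the histories, the block is bad with probability at most $1/10$. Whenever it is not bad, its path $P$ is as required in property 2. □
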